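# Variable Deletions along the Sparse Composite Quantile Regression Path: A Universal Law in Ultrahigh Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse composite quantile regression (CQR) is tuned by comparing the models along a regularization path. For the least squares lasso with weakly correlated covariates, the small models on the path are nested. We ask whether this is also true for CQR, and find that the expected number of violations does not vanish as the sample grows. For independent standard normal covariates, once the true variables have been selected, the expected number of deletions that bring the lasso penalized CQR back to model size $m$ is
$$\frac{\sqrt m-\arctan\sqrt m}{\pi},$$
up to a relative error that we bound nonasymptotically. The formula does not involve the sample size, the dimension, the quantile levels or the error distribution, and no moment of the error is required. Growing the model to size $J$ therefore takes about $\frac{4}{3\pi}J^{3/2}$ insertions and deletions on average. The same orders hold for a class of correlated designs that includes autoregressive ones. The proof compares a Kac–Rice formula with its signed version, whose value is known exactly.

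## I. Introduction

A sparse regression method produces a path of models indexed by a tuning parameter. For the least squares (LS) lasso this path is well understood. It can be exponentially long in the worst case [1] and has polynomial smoothed complexity [2]. When the covariates are weakly correlated, its initial part is as simple as possible: variables enter one at a time and none leaves [3], [4].

Quantile regression (QR, [5]) and composite quantile regression (CQR, [6]) are robust alternatives to LS. The lasso penalized QR was analyzed in [7]. Gu and Zou [8] developed the theory of penalized CQR in ultrahigh dimensions, and a smoothed version was studied in [9]. To select the tuning parameter, Gu and Zou minimize an information criterion over all values that give a model of size at most $J_n$. It is natural to ask what such a search runs through. Are the models nested, as they are for LS? If not, how often is a selected variable dropped?

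There is reason to expect nested models. Under a Gaussian design, the gradient of the population CQR loss is a positive multiple of that of the LS loss, so the two population lasso paths are the same curve. The sample CQR, however, is a linear program, and its path moves along the edges of a polyhedron. Algorithms that follow such paths are given in [10], [11]. The authors of [11] report, empirically, a number of steps roughly linear in the number of selected variables. Portnoy [12] bounded the number of breakpoints of unpenalized QR as the quantile level varies. We know of no earlier result that determines how often the selected model changes along a penalized QR or CQR path.

We make three contributions. First, we find the expected number of deletions at each model size under an isotropic Gaussian design. The answer is an explicit function of the number of penalized variables in the model and of nothing else. It is new already for median regression with two covariates. Second, we give upper and lower bounds of the same order for correlated designs, including those simulated in [8]. Third, we draw the consequences for tuning. The expected number of model changes grows as $J^{3/2}$, and the expected number of returns to the true model grows as the square root of its size.

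The proof uses the Kac–Rice method [13]. Determinant weights of the kind that appear below go back to the exact density of regression quantiles in [5], and Knight [14] studied their effect on the interpolated observations in fixed dimension. Signed Kac–Rice counts are familiar from Euler characteristic calculations [15]. Here the signed count equals one, which allows us to avoid evaluating the Kac–Rice integral.

Section II defines the path and the counts. Section III gives the main theorem, Section IV its consequences for tuning, and Section V a discussion. The proofs are in Section VI and the appendices.

## II. The Path of Penalized Composite Quantile Regression

Consider the linear model
$$y_i=\beta_0^*+x_i^{T}\beta^*+\varepsilon_i,\qquad i=1,\dots,n,$$
with response vector $y$ and $n\times p$ design matrix $X$. Let $\mathcal A=\{j:\beta^*_j\ne0\}$ and $s=|\mathcal A|$. The case $s=0$ is allowed. Given levels $\tau_1,\dots,\tau_K\in(0,1)$ and the check loss $\rho_\tau(v)=v\{\tau-I(v<0)\}$, we study
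$$\min_{\alpha,\beta}\ \frac1{nK}\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-\alpha_k-x_i^{T}\beta)+\lambda\sum_{j\notin\mathcal A_0}|\beta_j|,\tag{1}$$
where $\mathcal A_0\subset\mathcal A$ is a fixed set of unpenalized variables.

The choice $\mathcal A_0=\emptyset$ gives the CQR lasso. The choice $\mathcal A_0=\mathcal A$ gives the program solved in a local linear approximation step for the SCAD penalty, once the current estimate separates signals from noise [8]. Write $\hat\beta_\lambda$ for the solution and $\hat A_\lambda=\mathcal A_0\cup\operatorname{supp}(\hat\beta_\lambda)$ for the selected model.

By Lemma 1 below, $\hat\beta_\lambda$ is a step function of $\lambda$. We follow it as $\lambda$ decreases. At a jump, called a *knot*, let $\hat A^+$ and $\hat A^-$ be the models just above and just below the knot. Variable $j$ is *inserted* if $j\in\hat A^-\setminus\hat A^+$ and *deleted* if $j\in\hat A^+\setminus\hat A^-$. Either event is said to have *size* $|\hat A^+\cup\hat A^-|-1$. Let $I_m$ and $D_m$ be the numbers of insertions and deletions of size $m$ along the whole path.

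Thus $I_m$ counts steps from $m$ to $m+1$ variables, and $D_m$ counts steps back. An exchange between two models of size $m$ is counted once in each.

**Lemma 1.** *Suppose $(X,y)$ has a density and $|\mathcal A_0|<n$. Almost surely there are finitely many knots, and $\hat\beta_\lambda$ is unique and constant between consecutive knots. Each knot carries at most one insertion and at most one deletion. Moreover,*
$$I_m-D_m=1\qquad\text{for }|\mathcal A_0|\le m<\min(p,n-1).\tag{2}$$

## III. Analysis of Variable Deletions

For index sets $S$ and $T$, let $X_S$ and $\Sigma_{ST}$ be the corresponding submatrices, and let $\Sigma_S=\Sigma_{SS}$. We write $\|\cdot\|$ for the Euclidean and operator norms. Two conditions are imposed, with fixed constants $L\ge1$ and $\gamma,\tau_0>0$.

**(C0)** The errors are i.i.d. and independent of $X$. Their density $f$ is positive and locally absolutely continuous, and a version of $\psi=f'/f$ satisfies $|\psi(v)-\psi(v')|\le L(1+|v-v'|)$ for all $v,v'$. All levels lie in $[\tau_0,1-\tau_0]$.

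**(C1)** The rows of $X$ are i.i.d. $N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $\|\Sigma_S^{-1}\Sigma_{Sj}\|_1\le1-\gamma$ for all $S$ and $j\notin S$.

Condition (C0) covers all five error laws simulated in [8], including the Cauchy. Condition (C1) is a uniform version of the irrepresentable condition [16]. It holds for $\Sigma=(\varrho^{|i-j|})$ with $|\varrho|<1$. In that case only the two nearest neighbors of $j$ in $S$ have nonzero regression coefficients, and their absolute values sum to at most $2|\varrho|/(1+\varrho^2)$.

For $m\ge\max(s,1)$, define
$$\Gamma_m=m\log\frac{eK\max(n,p)}{m},\qquad \eta_m=\sqrt{\frac{\Gamma_m}{n}},\qquad \omega_m=\eta_m\sqrt{\frac{m+1}{m+1-s}}.$$
Let $S\supset\mathcal A_0$ have size $m$, let $j\notin S$, and let $z\in\{-1,0,1\}^{S\cup\{j\}}$ vanish exactly on $\mathcal A_0$. Put
$$a(S,j,z)=\frac{(\Sigma_{jj}-\Sigma_{jS}\Sigma_S^{-1}\Sigma_{Sj})^{1/2}\,(z_S^{T}\Sigma_S^{-1}z_S)^{1/2}}{1-z_j\Sigma_{jS}\Sigma_S^{-1}z_S},$$
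and let $\underline a_m$ and $\bar a_m$ be its smallest and largest values. With $q=m-|\mathcal A_0|$, condition (C1) gives
$$\sqrt q/(2L)\le\underline a_m\le\bar a_m\le L\sqrt q/\gamma.\tag{3}$$
Finally, let $h(a)=(a-\arctan a)/\pi$.

**Theorem 1.** *Under (C0) and (C1), there are constants $c_0,C_0>0$, depending only on $f,L,\gamma,\tau_0$, with the following property. Suppose that $s\le m<p$, $q=m-|\mathcal A_0|\ge1$, $\omega_m\le c_0$, and $|\beta_j^*|\ge C_0\eta_m$ for all $j\in\mathcal A\setminus\mathcal A_0$. Then*
$$(1-C_0\omega_m)\,h(\underline a_m)\le\mathbb E D_m\le(1+C_0\omega_m)\,h(\bar a_m).$$
*In particular, if $\Sigma$ is the identity, then*
$$\mathbb E D_m=\frac{\sqrt q-\arctan\sqrt q}{\pi}\,\{1+O(\omega_m)\}.\tag{4}$$

**Remark 1.** The leading term of (4) is $0.068$, $0.218$, $0.604$ and $2.715$ for $q=1,3,10$ and $100$. For example, take two independent standard normal covariates that are unrelated to the response. The expected number of deletions on the median regression lasso path then tends to $1/\pi-1/4$ as $n\to\infty$.

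**Remark 2.** For $m\ge2s$, the relative error vanishes as soon as $\Gamma_m=o(n)$. Thus $p$ may be exponential in a power of $n$, and $m$ may be any $o(n)$ when $p\asymp n$ and $K$ is fixed. For fixed $K$ and $p>n$, all admissible sizes $s\le m\le J_n$ are covered when $J_n^2\log p=o(n)$ and $\sqrt{J_n\log p/n}=o(\min_{j\in\mathcal A}|\beta^*_j|)$. Both conditions are assumed in Theorem 3 of [8]. When $\mathcal A_0=\mathcal A$, no signal strength is needed.

**Remark 3.** The LS lasso behaves differently. If (C1) holds and $J^2\log p=o(n)$, then with probability tending to one the sample covariance satisfies $\|\hat\Sigma_S^{-1}\hat\Sigma_{Sj}\|_1<1$ for all $|S|\le J$ and $j\notin S$. On an active set $T$ with signs $z$ and $|T|\le J+1$, the LS path moves in the direction $\hat\Sigma_T^{-1}z$, whose $j$th entry then has sign $z_j$. Hence there is no deletion of size at most $J$. This is the familiar argument behind [3], [4].

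**Remark 4.** Informally, the CQR path moves in a random direction that behaves like $d\sim N(0,\Sigma_T^{-1})$. The LS direction is only the regression of $d$ on $z^{T}d$. An event involving $j$ is an insertion or a deletion according to the sign of $\mathcal J=z_jd_j\,z^{T}d$, and it occurs with intensity proportional to $|\mathcal J|$. In view of (2), this suggests $\mathbb E(I_m+D_m)\approx\mathbb E|\mathcal J|/\mathbb E\mathcal J=1+2h(a)$. Section VI makes this precise.

## IV. Consequences for Tuning Parameter Calibration

In this section $\mathcal A_0=\emptyset$, conditions (C0) and (C1) hold, and $\beta_{\min}=\min_{j\in\mathcal A}|\beta_j^*|$, with $\beta_{\min}=\infty$ if $s=0$. We first count the model changes met in a search up to size $J$. Let
$$N(J)=\sum_{m=2s}^{J-1}(I_m+D_m).$$

**Corollary 1.** *(i) Suppose $J\to\infty$, $J\le p$, $s=o(J)$ and $\eta_J=o(\min\{1,\beta_{\min}\})$. Then $\mathbb EN(J)\asymp J^{3/2}$. If $\Sigma$ is the identity, then*
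$$\mathbb EN(J)=\{1+o(1)\}\,\frac4{3\pi}\,J^{3/2}.$$
*(ii) Suppose $K\le L$, $n/L\le p\le Ln$ and $\beta_{\min}\ge1/L$. There is $c>0$ such that, for $s\le cn$ and large $n$, the selected model changes at least $cn^{3/2}$ times in expectation.*

Next we consider the tuning parameters that select the true model. Let $R_n$ be the number of knots at which the path passes from a proper superset of $\mathcal A$ back to $\mathcal A$.

**Corollary 2.** *Suppose $1\le s<p$, $s\Gamma_s=o(n)$ and $\eta_s=o(\beta_{\min})$. Then $\mathbb ER_n\asymp\sqrt s$. If $\Sigma$ is the identity, then*
$$\mathbb ER_n=\{1+o(1)\}\,\frac{\sqrt s-\arctan\sqrt s}{\pi}.$$

Lowering the penalty can therefore remove the last false positive, and the values of $\lambda$ that select $\mathcal A$ need not form an interval.

## V. Discussion

The CQR lasso and the LS lasso share a population path, but their sample paths differ in a way that more data does not remove. The size of the difference is determined by the Gaussian design alone. This does not conflict with the selection consistency proved in [8], which does not rely on nested models.

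Our results concern expectations. We have not determined the distribution of $D_m$ or proved that $N(J)$ concentrates. We also do not treat sizes below $s$, non-Gaussian designs or data-dependent penalty weights. For small models we expect the deletions to occur within short intervals of $\lambda$, which a coarse grid would usually miss, but we have not proved this.

## VI. Proofs

Throughout, $c$ and $C$ are positive constants depending only on $f,L,\gamma,\tau_0$. We take $c_0$ small and $C_0$ large, drop the subscript from $\Gamma_m,\eta_m,\omega_m$, and set $\beta_0^*=0$ without loss of generality. Note that $\max(m,\log n)\le\Gamma\le c_0^2n$.

Put $t=n\lambda$ and $\ell(r)=\min_\alpha K^{-1}\sum_{k,i}\rho_{\tau_k}(r_i-\alpha_k)$. Problem (1) is to minimize $\ell(y-Xb)+t\sum_{j\notin\mathcal A_0}|b_j|$. By linear programming duality, $\ell$ is the support function of the polytope
$$P=\frac1K\sum_{k=1}^KP_k,\qquad P_k=\{v\in[\tau_k-1,\tau_k]^n:\mathbf 1^{T}v=0\}.$$
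This polytope has dimension $n-1$ and contains $0$ in its relative interior.

Let $\alpha$ attain the minimum in $\ell(r)$. The face $\partial\ell(r)$ of $P$ consists of the vectors
$$u=\frac1K\sum_ku^k,\qquad u^k\in P_k,\qquad u_i^k=\tau_k-I(r_i\le\alpha_k)\ \text{ whenever }r_i\ne\alpha_k.\tag{5}$$
For each $k$, the admissible $u^k$ either form a single point or have as direction space all zero-sum vectors supported on $\{i:r_i=\alpha_k\}$. Hence the direction space $V$ of a face $F$ is a direct sum of zero-sum spaces on at most $K$ disjoint groups, each of size at least two. The union $E$ of these groups satisfies $|E|\le2\dim F$. Let the columns of $U$ be an orthonormal basis of $V$.

A *configuration* $\theta=(F,S,j,z,b,r,u,t)$ of size $m$ consists of:

- a face $F$ of dimension $m$, and a triple $(S,j,z)$ as in Section III;
- a vector $b$ supported on $S$, with $z_lb_l>0$ for $l\in S\setminus\mathcal A_0$;
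- a vector $r\in V^\perp$ with $\partial\ell(r)=F$, a point $u$ in the relative interior of $F$, and $t>0$.

Write $T=S\cup\{j\}$, with $j$ listed last. The configuration is *realized* if
$$y=Xb+r,\qquad X_T^{T}u=tz,\qquad\|X_{T^c}^{T}u\|_\infty<t.\tag{6}$$
Define $d\in\mathbb R^T$ and $\mathcal J$ by
$$\det\begin{pmatrix}U^{T}X_T\\ v^{T}\end{pmatrix}=v^{T}d\quad\text{for all }v\in\mathbb R^T,\qquad\mathcal J=z_jd_j\,z^{T}d.$$
In particular, $d_j=\det(U^{T}X_S)$.

**Lemma 2.** *Almost surely, the insertions and deletions of size $m$ correspond one-to-one to the realized configurations of size $m$. Insertions have $\mathcal J>0$ and deletions have $\mathcal J<0$. Moreover, $I_m+D_m\le2e^{3\Gamma}$.*

Lemmas 1 and 2 are proved in Appendix B, and the next three lemmas in Appendix A.

Write $\Delta=b-\beta^*$ and $\sigma=(\Delta^{T}\Sigma\Delta)^{1/2}$. For a configuration with $\mathcal A\subset S$, take the law of $X_T$ given $X_T^{T}u=tz$, reweight it by $\prod_if(r_i+x_i^{T}\Delta)$, and normalize. Let $\mathbb E_\theta$ denote expectation under the resulting law.

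**Lemma 3.** *There is a measure $\nu$ on the configurations of size $m$ with $\mathcal A\subset S$ such that, for every measurable $H\ge0$,*
$$\mathbb E\sum_{\theta\text{ realized},\ \mathcal A\subset S}H(\theta,X_T)=\int\mathbb E_\theta\big[|\mathcal J|\,H(\theta,X_T)\big]\,d\nu(\theta).$$

Call a configuration *regular* if
$$\begin{gathered}\mathcal A\subset S,\qquad\sigma\le C_1\omega,\qquad\lambda\sqrt m\le C_1\omega,\\ \|u\|^2\ge n/C_1,\qquad\max_{i\in E}|r_i|\le C_1,\qquad\|\psi(r)\|\le C_1\sqrt n,\end{gathered}\tag{7}$$
where $\lambda=t/n$ and $\psi$ acts coordinatewise.

**Lemma 4.** *Under the assumptions of Theorem 1, for a suitable constant $C_1$, all realized configurations of size $m$ are regular with probability at least $1-Ce^{-4\Gamma}$.*

**Lemma 5.** *Under the assumptions of Theorem 1, every regular configuration satisfies $\mathbb E_\theta\mathcal J>0$ and*
$$\mathbb E_\theta|\mathcal J|=\{1+O(\omega)\}\,\{1+2h(a(S,j,z))\}\,\mathbb E_\theta\mathcal J,$$
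*uniformly in $\theta$.*

**Proof of Theorem 1.** Let $I'$ and $D'$ count the insertions and deletions of size $m$ whose configurations are regular. By Lemmas 2 and 4,
$$\mathbb E(I_m-I')+\mathbb E(D_m-D')\le Ce^{-\Gamma}\le C/n.\tag{8}$$
Apply Lemma 3 to the indicators of $\{\theta\text{ regular},\ \mathcal J>0\}$ and $\{\theta\text{ regular},\ \mathcal J<0\}$. This gives
$$\mathbb E(I'+D')=\int_{\rm regular}\mathbb E_\theta|\mathcal J|\,d\nu,\qquad\mathbb E(I'-D')=\int_{\rm regular}\mathbb E_\theta\mathcal J\,d\nu.$$
By (2) and (8), the second integral is $1+O(1/n)$. Since $h$ is increasing and $1/n\le\omega$, Lemma 5 and (8) yield
$$(1-C\omega)\{1+2h(\underline a_m)\}\le\mathbb E(I_m+D_m)\le(1+C\omega)\{1+2h(\bar a_m)\}.$$
Now $I_m+D_m=1+2D_m$ by (2), and $h(\underline a_m)\ge c$ by (3). The stated bounds follow. When $\Sigma$ is the identity, $a(S,j,z)=\sqrt q$ for every $(S,j,z)$. $\square$

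**Proof of Corollary 1.** For $\max(2s,1)\le m<J$ we have $\omega_m\le\sqrt2\,\eta_m\le\sqrt2\,\eta_J$, so Theorem 1 applies uniformly. A possible term with $m=0$ contributes $1$, because $\|\hat\beta_\lambda\|_1$ is monotone. Part (i) follows from (2), (3) and
$$\sum_{m=2s}^{J-1}\{1+2h(\sqrt m)\}\sim\frac{4}{3\pi}J^{3/2}.$$

For (ii), take $J=\lfloor c'n\rfloor$. Choose $c'$ so small that Theorem 1 applies, with $C_0\omega_m\le1/2$, to all $J/2\le m<J$ whenever $s\le J/4$. Sum the lower bounds, and recall that a knot carries at most one deletion. $\square$

**Proof of Corollary 2.** Each return to $\mathcal A$ is a deletion of size $s$, so $R_n\le D_s$. On the event of Lemma 4 with $m=s$, every deletion of size $s$ ends at $\mathcal A$ and every insertion of size $s$ starts from $\mathcal A$. No knot can carry both, so $R_n=D_s$ on this event. As in (8), $\mathbb ER_n=\mathbb ED_s+O(1/n)$. Finally, $\omega_s\to0$, so Theorem 1 applies. $\square$

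## Appendix A. Proofs of the Probabilistic Lemmas

We first record two consequences of (C0). For all $v$ and $x$,
$$f(x+v)\ge f(x)\exp\{v\psi(x)-L(|v|+v^2)\}.$$
Integrating over $v\in[0,1]$ or $v\in[-1,0]$, according to the sign of $\psi(x)$, gives $f\le e^{2L}$. Integrating over $x$ gives $\mathbb Ee^{v\psi(\varepsilon)}\le e^{L(|v|+v^2)}$, so $\psi(\varepsilon)$ is sub-Gaussian.

**Proof of Lemma 3.** Fix $(F,S,j,z)$. Almost surely $d_j\ne0$ and $z^{T}d\ne0$. We make two linear changes of variables.

First, for fixed $X$, the map $(b,r)\mapsto y=Xb+r$ from $\mathbb R^S\times V^\perp$ to $\mathbb R^n$ is a bijection with Jacobian $|d_j|$.

Second, let $u_0$ be the point of the affine hull of $F$ nearest the origin. It is nonzero because $F$ is a proper face. Describe $X_T$ by the vector $X_T^{T}u_0$ and by the projection $X'$ of its columns onto $u_0^\perp$. The matrix $U^{T}X_T$ depends only on $X'$. For $u=u_0+Ux$, the second equation of (6) reads
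$$X_T^{T}u_0=tz-(U^{T}X_T)^{T}x.$$
For fixed $X'$, this is a bijection from $(x,t)$ to $X_T^{T}u_0$ with Jacobian $|z^{T}d|$. For fixed $u$, the map $(X_T^{T}u_0,X')\mapsto(X_T^{T}u,X')$ has Jacobian one.

The contribution of $(F,S,j,z)$ to the expected sum is therefore
$$\int p_u(tz)\,\mathbb E\Big[|\mathcal J|\,H\prod_if(r_i+x_i^{T}\Delta)\,I(\|X_{T^c}^{T}u\|_\infty<t)\ \Big|\ X_T^{T}u=tz\Big]\,db\,dr\,du\,dt,$$
where $p_u$ is the density of $X_T^{T}u$ and the integral runs over configurations.

Since $\mathcal A\subset S$, the product depends on $X$ only through $X_T$. Also, $X_{T^c}$ equals $X_T\Sigma_T^{-1}\Sigma_{TT^c}$ plus a matrix independent of $X_T$. Hence the indicator is conditionally independent of $X_T$. Absorb into $\nu$ its conditional mean, the conditional mean of the product, and $p_u(tz)$. Then sum over $(F,S,j,z)$. $\square$

**Proof of Lemma 4.**

*Step 1: uniform bounds.* Let $N$ be standard normal and independent of $\varepsilon$, and let $f_\sigma$ be the density of $\varepsilon+\sigma N$. We claim that the following hold with probability at least $1-Ce^{-4\Gamma}$. They hold simultaneously for all $B$ with $|B|\le3m$, all $\Delta$ supported on $B$, all $\alpha\in\mathbb R$ and $\tau\in[0,1]$, and all sets $E'$ of at most $2m$ rows:
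$$\Big|\frac1n\sum_iI(\varepsilon_i-x_i^{T}\Delta\le\alpha)-\Pr(\varepsilon+\sigma N\le\alpha)\Big|\le C\eta,\tag{9}$$
$$\Big\|\frac1n\sum_ix_{iB}\{\tau-I(\varepsilon_i-x_i^{T}\Delta\le\alpha)\}+f_\sigma(\alpha)\Sigma_B\Delta_B\Big\|\le C\eta,\tag{10}$$
$$\|X_{E',B}\|\le C\sqrt\Gamma,\qquad\|X_B\|\le C\sqrt n,\qquad\|\psi(\varepsilon)\|\le C\sqrt n.\tag{11}$$

The expression inside the norm in (10) has mean zero by Gaussian integration by parts. Fix $B$. Let $\vartheta_i$ be either $1$ or $v^{T}x_{iB}$, where $v$ belongs to a $1/2$-net of the unit sphere of $\mathbb R^B$. By Sauer's lemma, half-spaces in the variables $(x_B,\varepsilon)$ cut out at most $e^{5\Gamma}$ subsets of the sample. Also, $\sum_i\vartheta_i^2\le Cn$ with probability at least $1-e^{-n}$.

Symmetrization [17, Section II.3] and Hoeffding's inequality now bound the probability that some $\vartheta$-weighted average of these indicators deviates from its mean by more than $C'\eta$. For large $C'$, the bound is
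$$8\exp(5\Gamma-cC'^2\Gamma)+4e^{-n}.$$
There are at most $e^{9\Gamma}$ choices of $(B,\vartheta)$, so a union bound gives (9) and (10). The term involving $\tau$ is covered by letting $\alpha\to\infty$.

A standard Gaussian $k\times l$ matrix has norm above $\sqrt k+\sqrt l+x$ with probability at most $e^{-x^2/2}$. A union bound gives the first two parts of (11). The third holds because $\psi(\varepsilon)$ is sub-Gaussian.

*Step 2: the optimality equation.* Consider a realized configuration on this event. Then $r=\varepsilon-X\Delta$. Put $B=T\cup\mathcal A$, so that $|B|\le3m$, and write $u$ as in (5).

By property (G1) in Appendix B, each set $\{i:r_i=\alpha_k\}$ has at most $m+1\le2m$ elements. Since $\mathbf 1^{T}u^k=0$, inequality (9) gives
$$|\Pr(\varepsilon+\sigma N\le\alpha_k)-\tau_k|\le C\eta\le\tau_0/2.$$
The variables $(\varepsilon+\sigma N)/(1+\sigma)$ form a tight family, so $|\alpha_k|\le C(1+\sigma)$.

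It follows that $f_\sigma(\alpha_k)\ge c/(1+\sigma)$. For $\sigma\le1$, restrict $\mathbb Ef(\alpha_k+\sigma N)$ to $|N|\le1$ and use that $f$ is continuous and positive. For $\sigma>1$, restrict $\sigma^{-1}\mathbb E\phi\{(\alpha_k-\varepsilon)/\sigma\}$ to $|\varepsilon|\le1$, where $\phi$ is the standard normal density.

Put $\kappa=K^{-1}\sum_kf_\sigma(\alpha_k)$ and $\bar z=X_B^{T}u/t$. Then $\|\bar z\|_\infty\le1$ and $\bar z_T=z$. By (5), (10) and (11),
$$\kappa\Sigma_B\Delta_B=-\lambda\bar z+e,\qquad\|e\|\le C\eta+C\sqrt{m\Gamma}/n\le C\eta.\tag{12}$$

*Step 3: bounding $\lambda$ and $\sigma$.* Let $\mathcal N=T\setminus\mathcal A$, so that $|\mathcal N|\ge m+1-s$. Eliminating $\Delta_{\mathcal A}$ from (12) gives
$$\kappa(\Sigma_{\mathcal N}-\Sigma_{\mathcal N\mathcal A}\Sigma_{\mathcal A}^{-1}\Sigma_{\mathcal A\mathcal N})\,b_{\mathcal N}=-\lambda\tilde z+\tilde e,\tag{13}$$
where $\tilde z=z_{\mathcal N}-\Sigma_{\mathcal N\mathcal A}\Sigma_{\mathcal A}^{-1}\bar z_{\mathcal A}$ and $\|\tilde e\|\le C\eta$.

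By (C1), $z_l\tilde z_l\ge\gamma$ for $l\in\mathcal N$, and hence $b_{\mathcal N}^{T}\tilde z\ge0$. Taking the inner product of (13) with $b_{\mathcal N}$ gives $\kappa\|b_{\mathcal N}\|\le C\eta$. Substituting this back into (13) gives $\lambda\gamma\sqrt{|\mathcal N|}\le C\eta$. Therefore
$$\lambda\le C\eta,\qquad\lambda\sqrt m\le C\omega.$$
Now (12) gives $\kappa\sigma\le C\omega$. Since $\kappa\ge c/(1+\sigma)$ and $\omega$ is small, we obtain $\sigma\le C\omega$ and $\kappa\ge c$.

*Step 4: the remaining conditions.* By (C1) and the block inversion formula, each row of $\Sigma_B^{-1}$ has $\ell_1$ norm at most $2L$. Thus (12) gives $\|\Delta\|_\infty\le C\eta$. For large $C_0$, this forces $\mathcal A\subset S$.

For $i\in E$, the residual $r_i$ equals some $\alpha_k$, which is bounded. By (C0) and (11),
$$\|\psi(r)\|\le\|\psi(\varepsilon)\|+L\sqrt n+L\|X\Delta\|\le C\sqrt n.$$
Finally, at least $n\tau_0-2m\ge n\tau_0/2$ residuals lie below every $\alpha_k$. For these, $u_i\le-\tau_0$. Hence $\|u\|^2\ge cn$. $\square$

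**Proof of Lemma 5.** For a random vector or scalar $W$, write $\|W\|_{L^2}=(\mathbb E_\theta\|W\|^2)^{1/2}$.

*Step 1: whitening.* Write $\Sigma_T=R^{T}R$, with $R$ upper triangular and with positive diagonal. Put $Z=X_TR^{-1}$ and $\zeta=(R^{T})^{-1}z$. Block inversion and (C1) give
$$z_j\zeta_j>0,\qquad\|\zeta_S\|/|\zeta_j|=a(S,j,z)=:a,\qquad\|\zeta\|\le C\sqrt m.$$
Since $\Delta_j=0$, we can write $R\Delta_T=\sigma\delta$, where $\delta$ is a unit vector with $\delta_j=0$. Then $X\Delta=\sigma Z\delta$.

Let $\Pi$ be the projection onto $u^\perp$. Under $\mathbb E_\theta$,
$$Z=\frac{t\,u\zeta^{T}}{\|u\|^2}+\Pi Z.$$
Relative to the standard Gaussian law on $u^\perp$, the vector $w=\Pi Z\delta$ has density proportional to $\prod_if(\tilde r_i+\sigma w_i)$, where
$$\tilde r=r+\sigma t(\zeta^{T}\delta)u/\|u\|^2.$$
The images under $\Pi Z$ of an orthonormal basis of $\delta^\perp$ are independent standard Gaussian vectors in $u^\perp$, and they are independent of $w$. Since $\|u\|_\infty\le1$, (7) gives $\|\tilde r-r\|_\infty\le C\omega^2\le1$.

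*Step 2: $w$ is nearly Gaussian on the tied rows.* Suppose a law $\mu$ has density $g$ relative to a standard Gaussian law. Talagrand's transport inequality [18] and Gross's logarithmic Sobolev inequality [19] together bound the quadratic Wasserstein distance between the two laws by $(\int\|\nabla\log g\|^2d\mu)^{1/2}$.

Let $\Psi_i=\psi(\tilde r_i+\sigma w_i)$. For a subspace $\mathcal H\subset u^\perp$, let $\mathcal W(\mathcal H)$ be the Wasserstein distance from the law of $\Pi_{\mathcal H}w$ to the standard Gaussian law on $\mathcal H$. For this marginal law, $\nabla\log g$ equals $\sigma\mathbb E_\theta[\Pi_{\mathcal H}\Psi\mid\Pi_{\mathcal H}w]$. Therefore
$$\mathcal W(\mathcal H)\le\sigma\|\Pi_{\mathcal H}\Psi\|_{L^2},\qquad\text{and}\qquad|\Psi_i|\le|\psi(r_i)|+2L+L\sigma|w_i|.\tag{14}$$
All these quantities are finite because $f$ is bounded.

Taking $\mathcal H=u^\perp$ in (14) gives $\|w\|_{L^2}\le C\sqrt n+L\sigma^2\|w\|_{L^2}$. Since $\sigma$ is small, $\|w\|_{L^2}\le C\sqrt n$. Hence $\|\Psi\|_{L^2}\le C\sqrt n$.

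Now take $\mathcal H=\Pi\,\mathbb R^E$, which has dimension at most $2m$. We have $\|u_E\|^2/\|u\|^2\le Cm/n\le1/2$. Thus every unit vector of $\mathcal H$ is $\Pi x$ for some $x\in\mathbb R^E$ with $\|x\|\le\sqrt2$. Consequently,
$$\|\Pi_{\mathcal H}\Psi\|\le\sqrt2\,\|\Psi_E\|+C\sqrt{m/n}\,\|\Psi\|.$$
Also, $\|w_E\|\le\|\Pi_{\mathcal H}w\|$ because $w\perp u$, and $\psi(r_i)$ is bounded on $E$ by (7). Thus (14) gives
$$\mathcal W(\mathcal H)\le C\sigma\sqrt m+C\sigma^2\{\sqrt{2m}+\mathcal W(\mathcal H)\}.$$
Absorbing the last term,
$$\mathcal W(\mathcal H)\le C\omega\sqrt m.\tag{15}$$

*Step 3: reduction to a Gaussian matrix.* Let $M=(U^{T}\Pi U)^{1/2}$, so that $\|M^{-1}\|\le\sqrt2$. The columns of $\Pi UM^{-1}$ are orthonormal and lie in $\mathcal H$. We have
$$M^{-1}U^{T}Z=G+v\zeta^{T},\qquad G=M^{-1}U^{T}\Pi Z,\qquad v=\frac{tM^{-1}U^{T}u}{\|u\|^2},$$
with $\|v\|\le C\lambda\sqrt m\le C\omega$. After row operations, $\mathcal J$ equals $z_j\mathcal D_1\mathcal D_2$ times a positive number that depends only on $\theta$, where
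$$\mathcal D_1=\det(G_S+v\zeta_S^{T}),\qquad\mathcal D_2=\det\begin{pmatrix}G\\ \zeta^{T}\end{pmatrix}.$$

By (15), the vector $\xi=G\delta$ can be coupled with a standard Gaussian vector $\xi^\circ$ so that $\|\xi-\xi^\circ\|_{L^2}\le C\omega\sqrt m$. Choose the pair independent of the restriction of $G$ to $\delta^\perp$. Then $G^\circ=G+(\xi^\circ-\xi)\delta^{T}$ has i.i.d. standard normal entries. Let $\mathcal D_1^\circ=\det G_S^\circ$, and let $\mathcal D_2^\circ$ be $\mathcal D_2$ with $G^\circ$ in place of $G$.

For fixed $v_1,\dots,v_l\in\mathbb R^m$ and independent standard Gaussian vectors $g_i$,
$$\mathbb E\det(v_1,\dots,v_l,g_{l+1},\dots,g_m)^2\le(m-l)!\prod_{i\le l}\|v_i\|^2.\tag{16}$$
Rotate $\mathbb R^S$ so that $\delta_S$ is the first basis vector and $\zeta_S$ lies in the span of the first two. Multilinearity and (16) give
$$\|\det G_S-\mathcal D_1^\circ\|_{L^2}\le\|\xi-\xi^\circ\|_{L^2}\sqrt{(m-1)!}\le C\omega\sqrt{m!},$$
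$$\|\mathcal D_1-\det G_S\|_{L^2}\le\|\zeta\|\,\|v\|\Big\{\sqrt{(m-1)!}+\|\xi\|_{L^2}\sqrt{(m-2)!}\Big\}\le C\omega\sqrt{m!}.$$
The second term in braces is absent when $m=1$.

Make the analogous rotation of $\mathbb R^T$ for $\delta$ and $\zeta$. The matrices defining $\mathcal D_2$ and $\mathcal D_2^\circ$ then differ only in their first column. Expanding the difference along the last row gives
$$\|\mathcal D_2-\mathcal D_2^\circ\|_{L^2}\le C\omega\|\zeta\|\sqrt{m!}.$$

*Step 4: the two expectations.* The cofactor vector of $G^\circ$ is rotation invariant, and each of its coordinates has second moment $m!$. Its inner products with the last coordinate vector and with $\zeta$ are $\mathcal D_1^\circ$ and $\mathcal D_2^\circ$. Hence $\|\mathcal D_1^\circ\|_{L^2}=\sqrt{m!}$ and $\|\mathcal D_2^\circ\|_{L^2}=\|\zeta\|\sqrt{m!}$.

By homogeneity, $\mathbb E|\mathcal D_1^\circ\mathcal D_2^\circ|=m!\,\|\zeta\|\,\mathbb E|N_1N_2|$, where $N_1,N_2$ are standard normal with correlation $\rho=|\zeta_j|/\|\zeta\|=(1+a^2)^{-1/2}$. Moreover,
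$$\mathbb E|N_1N_2|=\frac2\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big)=\rho\{1+2h(a)\},$$
and this quantity is at least $2/\pi$. Step 3 and the Cauchy–Schwarz inequality now give
$$\mathbb E_\theta|\mathcal D_1\mathcal D_2|=m!\,|\zeta_j|\,\{1+2h(a)\}\{1+O(\omega)\}.\tag{17}$$

The signed expectation is smaller by a factor of order $\sqrt q$, so it needs an exact cancellation. Since $\delta_j=0$, the last column of $G$ is a centered Gaussian vector independent of $G_S$. This column does not appear in $\mathcal D_1$, and averaging $\mathcal D_2$ over it gives $\zeta_j\det G_S$. By Step 3,
$$\mathbb E_\theta[z_j\mathcal D_1\mathcal D_2]=|\zeta_j|\,\mathbb E_\theta[\mathcal D_1\det G_S]=m!\,|\zeta_j|\,\{1+O(\omega)\}.\tag{18}$$
Dividing (17) by (18) proves the lemma. $\square$

## Appendix B. Linear Programming Properties of the Path

**Proof of Lemmas 1 and 2.** Call a subspace of $\mathbb R^n$ a *tie space* if it is spanned by differences of coordinate vectors. Direction spaces of faces of $P$ are tie spaces. Because $(X,y)$ has a density, the following hold almost surely for every index set $T$.

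**(G1)** For every tie space $V$, the maps $\Pi_VX_T$ and $\Pi_V(X_T,y)$ into $V$ have maximal rank. In particular, if $y-Xb\perp V$ for some $b$ supported on $T$, then $\dim V\le|T|$.

**(G2)** Let $W$ be the direction space or the linear span of a face, and let $z\in\{-1,0,1\}^T$ be nonzero. The maps $u\mapsto X_T^{T}u$ on $W$ and $(u,t)\mapsto X_T^{T}u-tz$ on $W\times\mathbb R$ have maximal rank.

*A dimension count.* The dual of (1) maximizes $y^{T}u$ over $u\in P$, subject to $X_{\mathcal A_0}^{T}u=0$ and $|X_j^{T}u|\le t$ for $j\notin\mathcal A_0$. Let $b$ and $u$ be primal and dual solutions at $t>0$. Put
$$S=\mathcal A_0\cup\operatorname{supp}(b),\qquad T=\mathcal A_0\cup\{j:|X_j^{T}u|=t\},\qquad z=X_T^{T}u/t.$$
Let $F_b=\partial\ell(y-Xb)$, and let $F_u$ be the smallest face containing $u$. Complementary slackness gives $S\subset T$, $z_lb_l\ge0$ and $F_u\subset F_b$. We claim that
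$$\dim F_u\le\dim F_b\le|S|\le|T|\le\dim F_u+1.\tag{19}$$
The second inequality is (G1). For the last, suppose first that $F_u$ is a proper face. Then $u\ne0$, and the span of $F_u$ has dimension $\dim F_u+1$. By (G2), $|T|\le\dim F_u+1$ if $z\ne0$, and $|T|\le\dim F_u$ if $z=0$. If instead $F_u=P$, then $|T|\le n-1$, by (G2) when $z\ne0$ and because $T=\mathcal A_0$ when $z=0$.

All dual solutions lie in $F_b$ and share the value of $X_S^{T}u$. Hence $u$ is unique, by (G1) and (19).

Call $t$ *critical* if $|T|=\dim F_u+1$. By (G2), each triple $(F_u,T,z)$ then determines $t$, so there are finitely many critical values. At any other $t$, the first four terms of (19) are equal. Then $b$ is the unique solution of $\Pi_V(y-X_Tb_T)=0$, where $V$ is the direction space of $F_u$. Such solutions take finitely many values, and optimality is preserved under limits in $t$. Thus $b$ is constant between critical values.

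*The solution set at a critical value.* At a critical $t$, the solutions lie on the line $\Pi_V(y-X_Tb_T)=0$, which has direction $d$. On the solution set, the penalized $\ell_1$ norm equals $z^{T}b_T$ and is bounded. Also, $z^{T}d\ne0$ by (G2). The solution set is therefore a compact segment.

By the Goldman–Tucker theorem [20], a solvable linear program has an optimal pair in which every tight inequality has a positive multiplier. Since $u$ is unique, some solution has $z_lb_l>0$ for all $l\in T\setminus\mathcal A_0$ and $F_b=F_u$. These conditions are open on the line, so the segment has positive length.

The solution just above $t$ is also optimal at $t$, and it has the smallest penalized norm on the segment. The solution just below $t$ has the largest. They are therefore the two ends of the segment, and the critical values are exactly the knots.

Each function $z_lb_l$, for $l\in T\setminus\mathcal A_0$, is affine, nonnegative and not identically zero on the segment. It can vanish only at an end, and not at both ends. Hence $T=\hat A^+\cup\hat A^-$. By (19), each end omits at most one index of $T$. So a knot carries at most one insertion and one deletion.

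*Events and configurations.* An insertion or deletion of size $m$ is thus an end $b$ with $S=T\setminus\{j\}$ and $|S|=m$. By (19), it has $F_b=F_u$, so it gives a realized configuration. Conversely, a realized configuration is an optimal pair at a critical value with $b_j=0$, so it is such an end.

The segment leaves this end in the direction $z_jd_jd$. Along that direction the penalized norm changes at rate $\mathcal J$. Hence $\mathcal J>0$ exactly when $b$ is the solution just above $t$, that is, when $j$ is inserted.

*The net count.* Along the path, the sizes $|\hat A^+|,|T|,|\hat A^-|$ change by at most one at each step. For large $t$ the size is $|\mathcal A_0|$. For small $t$, the solution $b$ also minimizes $\ell(y-Xb)$, so $X^{T}u=0$ for some $u\in F_b$. If $F_b$ is proper, (G2) gives $p\le\dim F_b\le|S|$. Otherwise $|S|\ge n-1$. The size therefore ends at or above $\min(p,n-1)$, which proves (2).

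*The crude bound.* The vector $b$ in a realized configuration is determined by $(S,V)$. It is an end at no more than two knots, because the penalized norm changes strictly monotonically across knots. There are at most $\binom pm\le e^{\Gamma}$ choices of $S$. By the description of faces after (5), there are at most
$$\sum_{l\le2m}\binom nlK^l\le\Big(\frac{eKn}{2m}\Big)^{2m}\le e^{2\Gamma}$$
choices of $V$. Hence $I_m+D_m\le2e^{3\Gamma}$. $\square$
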